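\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\as}{as}

\title{Exact deviation exponents in robust learning\\ with Lipschitz and convex losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study norm-regularized learning with a Lipschitz and convex loss from heavy-tailed
data containing adversarial outliers. Under a local Bernstein condition, Chinot, Lecu\'e
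and Lerasle proved subgaussian deviation bounds for minmax median-of-means estimators.
We determine the best possible exponent in such bounds, as a function of the radius, the
proportion of outliers and the tails of the design. Under second moments it has a closed
form. When the $L_2$-norm is known, the exponent is attained in every convex class by
comparing losses through a clipped $\arsinh$ function, and the Rademacher complexity only
shifts its argument. When the norm is unknown, we lose essentially a factor two in this
argument. We also find the exact proportion of outliers at which learning becomes
impossible. For subgaussian designs, the squared error due to a proportion $\varepsilon$
of outliers drops from order $\varepsilon$ to order $\varepsilon^2\log(1/\varepsilon)$.
The main tool is an inequality for suprema of empirical processes that preserves the
Laplace transform of each function.
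\end{abstract}

\section{Introduction}

The logistic, hinge, Huber and quantile losses are convex and Lipschitz, so their
regularized empirical risk minimizers need almost no assumption on the output \cite{ACL}.
These estimators remain sensitive to heavy tails and outliers in the design. Building on
median-of-means (MOM) procedures for least squares \cite{LL,LM}, Chinot, Lecu\'e and
Lerasle \cite[Theorem~2]{CLL} removed this weakness. Let $L$ be the Lipschitz constant,
and suppose that a Bernstein condition with constant $A$ holds at distance $r$ from the
oracle. Under a sparsity equation, their estimator with $K$ blocks has error at most $r$
with probability $1-2e^{-K/504}$ as soon as
\begin{equation}\label{eq:CLL}
r^2\ge\max\Big(r_2^2,\ 96\cdot34^2A^2L^2\frac KN\Big),\qquad K\ge\frac73|\cO|.
\end{equation}
Here $r_2$ is a Rademacher fixed point, $\cO$ is the set of outliers, and the constants
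are those of their proof. The Bernstein condition forces $r\le AL$, so \eqref{eq:CLL}
requires $|\cO|/N<4\cdot10^{-6}$. Moreover, outliers cost $|\cO|/N$ even when the design
has light tails.

Later work has improved the order of each term in related problems. For unregularized
least squares, Oliveira and Resende \cite{OR} used trimmed means to obtain the optimal
order of the contamination term under higher moments. Given access to the $L_2$-distance,
Bartl and Mendelson \cite{BM} and Mendelson \cite{Men} replaced Rademacher averages by
Gaussian ones, and Li and Neykov \cite{LN} obtained robust regression rates in terms of
local entropy. All these bounds hold up to large or unspecified constants. Sharp constants
have been studied mostly for mean estimation \cite{Cat,LV,GHP}. To our knowledge, neither
the best confidence level nor the largest admissible number of outliers was known under a
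local Bernstein condition.

Our first main result, Theorem~\ref{thm:main}, bounds the failure probability by
$3e^{-nJ}$, where $n$ is the number of inliers and $J$ is the value of a one-dimensional
variational problem. The second, Theorem~\ref{thm:lower}, shows that $J$ cannot be
increased. To describe them, take no regularization, a known $L_2$-norm and a negligible
complexity term, and put $\theta=r/(AL)$. With two moments only:
\begin{itemize}
\item without outliers, the optimal failure probability is $(1-\theta^2)^{n/2}$, up to
subexponential factors;
\item for small $\theta$, each of the first $n\theta^2/2$ outliers doubles this
probability, to first order in the exponent;
\item learning is possible if $|\cO|/N<\theta^2/(1+\theta^2)$, and no finite error bound
holds with probability above $1/2$ beyond this threshold.
\end{itemize}
Thus $r^2\approx2A^2L^2(t+|\cO|\log2)/n$ suffices for confidence $1-3e^{-t}$. In
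\eqref{eq:CLL}, the coefficients of $t$ and $|\cO|$ exceed $5\cdot10^7$ and $2\cdot10^5$.
Under $q>2$ moments the exponent is again exact, and the rate itself improves: outliers
cost $(|\cO|/N)^{2-2/q}$, the order found for least squares in \cite{OR}.

Several ideas are borrowed. The homogeneity argument is that of \cite{CLL}. Estimation by
pairwise tests goes back to Le Cam and Birg\'e \cite{Bir}, clipped tests to Huber
\cite{Hub}, and influence functions with a controlled Laplace transform to Catoni
\cite{Cat}. Tests and scalar estimators are designed by convex duality in \cite{GJN,PZ}.
The main difficulty here is to control infinitely many tests at once with no loss in the
exponent. Lemma~\ref{lem:laplace} does this by combining the Gumbel perturbation bound of
Hazan and Jaakkola \cite{HJ} with Maurer's contraction inequality \cite{Mau}. It is an
analogue for empirical processes of a Gaussian inequality of Vitale \cite{Vit} and of the
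mean-field bound of Augeri \cite{Aug}.

Section~\ref{sec:setting} fixes the notation. Sections~\ref{sec:upper}
and~\ref{sec:lower} state the upper and lower bounds, and Section~\ref{sec:app} treats
sparse linear models. The proofs of the main results occupy
Sections~\ref{sec:proofmain}--\ref{sec:prooflower}.

\section{Mathematical background and notations}\label{sec:setting}

Let $Z=(X,Y)$ have law $P$, and let $F$ be a subset of a linear space of
square-integrable functions of $X$, equipped with a norm $\|\cdot\|$. Write
$\ell_f(x,y)=\ell(f(x),y)$, and let the oracle $f^*$ minimize $P\ell_f$ over $F$. For
$\lambda\ge0$, set
\[
\ell^\lambda_f=\ell_f+\lambda\|f\|,\qquad \cL_f=\ell_f-\ell_{f^*},\qquad
\cL^\lambda_f=\ell^\lambda_f-\ell^\lambda_{f^*}.
\]
We observe $Z_1,\dots,Z_N$. The indices are split into two fixed unknown sets $\cI$ and
$\cO$. The outliers $(Z_i)_{i\in\cO}$ are arbitrary and may depend on the inliers. Put
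\[
k=|\cO|,\qquad n=|\cI|,\qquad \omega=k/n<1.
\]
An upper bound on the number of outliers can serve as $k$, since inliers may be counted as
outliers.

Given radii $r,\rho>0$, let
\[
\nu(h)=\max\big(\|h\|_{L_2}/r,\ \|h\|/\rho\big),\qquad F_1=\{f\in F:\nu(f-f^*)\le1\}.
\]
The unregularized case is $\lambda=0$, $\rho=\infty$, with the convention $\lambda\rho=0$.
With independent Rademacher signs $\epsilon_i$, the local complexity is
\[
R=\max\ \E\sup_{f\in F_1}\Big|\frac1n\sum_{i=1}^n\epsilon_i(f-f^*)(X_i')\Big|.
\]
The maximum is over independent $X_1',\dots,X_n'$, each distributed as one of the $X_i$,
$i\in\cI$. If these inputs share one law, $R$ is the usual local Rademacher average. We
make the customary assumption that suprema reduce to countable ones and that estimators
are selected measurably.

\section{Estimators based on a clipped arsinh}\label{sec:upper}

\subsection{Main assumptions}

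The first two assumptions are taken from \cite{CLL}.

\begin{Assumption}\label{as:loss}
The class $F$ is convex. For every $y$, the function $\ell(\cdot,y)$ is convex and
$L$-Lipschitz.
\end{Assumption}

\begin{Assumption}\label{as:data}
The inliers are independent. Their laws $P_i$ satisfy $P_i(f-f^*)^2=P(f-f^*)^2$ and
$P_i\cL_f=P\cL_f$ for all $f\in F$.
\end{Assumption}

The third merges the local Bernstein condition and the sparsity equation.

\begin{Assumption}\label{as:margin}
There are $\tau>0$ and $\tau_0\ge0$ such that every $f\in F_1$ satisfies
$P\cL^\lambda_f\ge-\tau_0$, and $P\cL^\lambda_f\ge\tau$ if $\nu(f-f^*)=1$.
\end{Assumption}

One may always take $\tau_0=\lambda\rho$. Without regularization,
Assumption~\ref{as:margin} with $\tau=r^2/A$ and $\tau_0=0$ is exactly the local Bernstein
condition: $\|f-f^*\|_{L_2}^2\le AP\cL_f$ whenever $\|f-f^*\|_{L_2}=r$. The regularized
case is discussed in Remark~\ref{rem:CLL}.

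Tails are measured by $\Phi(x)=\Psi(x^2)$, where $\Psi:\R_+\to\R_+$ is convex,
$\Psi(0)=0$ and $\Psi(1)=1$. Then $\Phi$ is convex, $\Phi(x)/x^2$ is nondecreasing for
$x>0$, and $\E\Phi(W)\le1$ implies $\E W^2\le1$.

\begin{Assumption}\label{as:tail}
There is $v>0$ such that $P_i\Phi((f-f^*)/v)\le1$ for all $f\in F_1$ and $i\in\cI$.
\end{Assumption}

This is no restriction, as it always holds with $\Phi(x)=x^2$ and $v=r$. We set
\[
\sigma=Lv+\lambda\rho,\qquad \Delta=\frac{LR+\lambda\rho/\sqrt n}{\sigma}.
\]

\subsection{Definition}

For $b,B\ge0$, let
\[
\psi(x)=\max\big(-B,\ \min(\arsinh(bx),B)\big).
\]
For a function $W$ of the observation, write $W\succ0$ when
$\sum_{i=1}^N\psi(W(Z_i))>0$. We define two estimators, each with its own slope $\theta$
and offset $u$. If no function meets the requirements, the output is arbitrary.

\begin{Definition}[known $L_2$-norm]\label{def:known}
Let $\theta=\tau/\sigma$ and $u=(\tau+\tau_0)/(1-\theta)$. Choose $\hat f$ among the
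$f\in F$ such that, for every $g\in F$,
\[
\frac{\ell^\lambda_g-\ell^\lambda_f}{\sigma\,\nu(g-f)}\succ0\ \text{ if }\nu(g-f)\ge1,
\qquad
\frac{\ell^\lambda_g-\ell^\lambda_f+u}{\sigma+u}\succ0\ \text{ if }\nu(g-f)<1.
\]
\end{Definition}

The $L_2$-norm is known in all the applications of \cite{CLL}, where the design is
isotropic. The second estimator does not use it.

\begin{Definition}[unknown $L_2$-norm]\label{def:unknown}
Let $u=(\tau+\tau_0)/2$ and $\theta=(\tau-\tau_0)/(2\sigma+2u)$. Say that $g$ is
\emph{above} $f$ if $(\ell^\lambda_g-\ell^\lambda_f-u)/(\sigma+u)\succ0$. \emph{Discard}
$f$ if there is $g\in F$ such that $f$ is above $g$ and no point of the segment $[f,g]$ is
above $f$. Choose $\hat f$ among the functions of $F$ that are not discarded.
\end{Definition}

\subsection{Main theorem}

For a finitely supported probability $\Pi$ on $\R$, let
$\as(\Pi)=\sum_x(\Pi(x)-\Pi(-x))_+$. This is the mass that must be added to $\Pi$ to make
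it symmetric.

\begin{Definition}\label{def:J}
For $0<\theta<1$ and $0\le\omega<1$, the \textbf{deviation exponent} is
\[
J(\theta,\omega)=\inf\Big\{\KL(\Pi\|Q):\ \int x\,dQ\ge\theta,\ \int\Phi\,dQ\le1,\
\as(\Pi)\le\omega\Big\},
\]
where $Q$ and $\Pi$ range over finitely supported probabilities on $\R$.
\end{Definition}

\begin{Theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:loss}--\ref{as:tail} hold. Consider either estimator, and
assume that its slope satisfies $0<\theta<1$. Let
\begin{equation}\label{eq:shift}
0<\vartheta\le\theta-\frac{54\,\Delta}{(1-\theta)^2}.
\end{equation}
There are $b$ and $B$, depending only on $(\Phi,\vartheta,\omega)$, such that, with
probability at least $1-3e^{-nJ(\vartheta,\omega)}$,
\[
\|\hat f-f^*\|\le\rho,\qquad\|\hat f-f^*\|_{L_2}\le r,\qquad
P\cL_{\hat f}\le
\begin{cases}
2u+\lambda\rho&\text{for Definition~\ref{def:known}},\\
\tau+\lambda\rho&\text{for Definition~\ref{def:unknown}}.
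\end{cases}
\]
\end{Theorem}

The next result evaluates the exponent. Define the critical slope by
$\theta_c(\omega)=\omega\,\Phi^{-1}(1/\omega)$, with $\theta_c(0)=0$. For $\Phi(x)=|x|^q$
it equals $\omega^{1-1/q}$.

\begin{Proposition}\label{prop:J}
(a) If $\Phi(x)=x^2$, then
\[
J(\theta,\omega)=
\begin{cases}
\dfrac{1-\omega}2\log\dfrac{1-\omega^2}{1-\theta^2}-\omega\log\dfrac2{1+\omega}
&\text{if }\theta^2\ge\dfrac{2\omega}{1+\omega},\\[3mm]
\omega\log\dfrac\omega{\theta^2}+(1-\omega)\log\dfrac{1-\omega}{1-\theta^2}
&\text{if }\omega<\theta^2\le\dfrac{2\omega}{1+\omega}.
\end{cases}
\]
(b) For every $\Phi$, we have $J(\theta,\omega)=0$ when $\theta\le\theta_c(\omega)$, and
\[
J(\theta,\omega)\ge\max\Big(\frac{\theta^2}2-\omega\log2,\
\frac{(\theta-\theta_c(\omega))_+^2}2\Big).
\]
\end{Proposition}

Without regularization and with $v=r$, the slopes of the two estimators are $r/(AL)$ and
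$r/(2AL+r)$, and $\Delta=R/r$. The first estimator therefore has error at most $r$ with
probability $1-3e^{-t}$ whenever the local Bernstein condition holds at a radius $r<AL$
such that
\[
\frac r{AL}\ge\sqrt{\frac{2(t+|\cO|\log2)}n}+\frac{54}{(1-r/(AL))^2}\cdot\frac Rr .
\]

\begin{Remark}[comparison with minmax MOM estimators]\label{rem:CLL}\rm
Let the informative inputs share one law, and take the setting of \cite[Theorem~2]{CLL}.
Let $r\le AL$ be their radius, which satisfies \eqref{eq:CLL}. Put $E=r^2/A$ and
$\rho=2\rho^*$, so that their choice of $\lambda$ gives $\lambda\rho=10E/17$. Their proof
uses the hypotheses in the following form: $LR\le E/6528$, and every $f\in F_1$ satisfies
\[
P\cL_f\ge E\ \text{ if }\|f-f^*\|_{L_2}=r,\qquad
\|f\|-\|f^*\|\ge7\rho/10\ \text{ if }\|f-f^*\|=\rho.
\]
In both cases $P\cL^\lambda_f\ge7E/17$. By convexity, Assumption~\ref{as:margin} holds at
the radii $(2r,2\rho)$ with $\tau=14E/17$ and $\tau_0=10E/17$, and $R$ at most doubles.

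Their probability bound is void unless $K\ge350$, in which case \eqref{eq:CLL} gives
$\sqrt n\ge6200$. Apply Definition~\ref{def:unknown} at the doubled radii, with
$\Phi(x)=x^2$ and $v=2r$. Then
\[
\tfrac{54}{17}E\le\sigma\le\tfrac{54}{17}Lr,\qquad
0.096\,E/\sigma\le\theta\le\tfrac1{33},\qquad \Delta\le E/(2000\,\sigma).
\]
Hence $\vartheta=r/(50AL)$ satisfies \eqref{eq:shift}, and
$nJ(\vartheta,\omega)\ge n\vartheta^2/2-k\log2\ge K$. So Theorem~\ref{thm:main} recovers
their bounds on the regularization norm, the $L_2$-norm and the excess risk within a
factor two, with probability $1-3e^{-K}$ and without knowledge of the $L_2$-norm.
\end{Remark}

\section{Optimality of the exponent}\label{sec:lower}

The exponent cannot be improved even for one parameter and a known design, and even if the
error may exceed $r$ by an arbitrary factor $M\ge1$. Take the absolute loss, the class
$F=\{x\mapsto tx:t\in\R\}$ and no regularization. Fix $\theta\in(0,1)$, and consider all
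i.i.d.\ inliers that satisfy Assumptions~\ref{as:margin} and~\ref{as:tail} with
$r=\|X\|_{L_2}$, $v=1$, $\tau=\theta$ and $\tau_0=0$. Let
\[
p_{n,k}=\inf_{\hat f}\ \sup\ \mathbb P\big(\|\hat f-f^*\|_{L_2}>Mr\big).
\]
The supremum is over these laws and over the outliers. The estimator may depend on the law
of $X$.

\begin{Theorem}\label{thm:lower}
Fix $M\ge1$ and $\omega\in[0,1)$.
\begin{itemize}
\item[(i)] As $n\to\infty$ through even integers,
$-n^{-1}\log p_{n,\lfloor\omega n\rfloor}\to J(\theta,\omega)$.
\item[(ii)] If $\theta<\theta_c(\omega)$, then
$\liminf_np_{n,\lfloor\omega n\rfloor}\ge1/2$.
\item[(iii)] If $\Phi(x)=x^2$, $n+k$ is even and $k/n<\theta^2$, then
$p_{n,k}\ge\frac12(n+1)^{-3}e^{-nJ(\theta,k/n)}$.
\end{itemize}
\end{Theorem}

For $\Phi(x)=x^2$ and $\omega\le\theta^2/2$, Proposition~\ref{prop:J} gives
$J=\theta^2/2-\omega\log2+O(\theta^4)$ as $\theta\to0$. By (iii), the constants $2$ and
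$\log2$ in Section~\ref{sec:upper} are thus optimal in this range when
$n\theta^2/\log n\to\infty$.

The threshold $\theta_c$ can also be reached without knowing the $L_2$-norm, with a larger
radius and a weaker confidence. We use a minmax trimmed mean as in \cite{OR}. Let $T(W)$
be the average of $W(Z_1),\dots,W(Z_N)$ after deleting the $k$ largest and the $k$
smallest values.

\begin{Proposition}\label{prop:trim}
Suppose that Assumptions~\ref{as:loss}--\ref{as:tail} hold without regularization. Let
$\delta\in(0,1)$ and assume that $\xi=Lv\,\theta_c(\omega)+2LR/\delta<\tau$. With
probability at least $1-\delta$, every minimizer $\hat f$ over $F$ of
$\sup_{g\in F}T(\ell_f-\ell_g)$ satisfies $\|\hat f-f^*\|_{L_2}\le r\tau/(\tau-\xi)$.
\end{Proposition}

\section{Applications}\label{sec:app}

Let $F=\{\langle\beta,\cdot\rangle:\beta\in\R^p\}$, with oracle $\beta^*$. Let the inliers
be i.i.d.\ with an isotropic design, and let $L_0$ be such that
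$\E\Phi(\langle X,h\rangle/L_0)\le1$ whenever $\|h\|_2\le1$. Suppose that, for some
$\kappa>0$,
\begin{equation}\label{eq:dec}
\|\beta^*+h\|-\|\beta^*\|\ge\|h\|-\kappa\|h\|_2\qquad\text{for all }h\in\R^p.
\end{equation}
By the triangle and Cauchy--Schwarz inequalities, \eqref{eq:dec} holds with
$\kappa=2\sqrt s$ for the LASSO or the group LASSO if $\beta^*$ has $s$ active coordinates
or groups. It holds with $\kappa=4\sqrt s$ for total variation if the discrete gradient of
$\beta^*$ is $s$-sparse. Put
\[
w=\E\sup\Big\{\Big|\frac1n\sum_{i\in\cI}\epsilon_i\langle X_i,h\rangle\Big|:\
\|h\|_2\le1,\ \|h\|\le\kappa\Big\}.
\]

\begin{Theorem}\label{thm:app}
Suppose that Assumption~\ref{as:loss} holds. Let $0<\eta\le1/4$, $\sqrt n\ge96/\eta$,
$\vartheta>0$ and
\[
r=\frac{AL}{1-3\eta}\Big(L_0\vartheta+\frac{96\,w}\eta\Big),\qquad
\rho=\frac{\kappa r}\eta,\qquad\lambda=\frac{r^2}{A\rho}.
\]
Assume that $r\le\eta ALL_0$, and that $P\cL_f\ge r^2/A$ for all $f\in F_1$ with
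$\|f-f^*\|_{L_2}=r$. Then the estimator of Definition~\ref{def:known} can be tuned so
that, with probability at least $1-3e^{-nJ(\vartheta,\omega)}$,
\[
\|\hat\beta-\beta^*\|\le\rho,\qquad\|\hat\beta-\beta^*\|_2\le r,\qquad
P\cL_{\hat f}\le4r^2/A.
\]
\end{Theorem}

\begin{proof}
By \eqref{eq:dec}, Assumption~\ref{as:margin} holds with $\tau=(1-\eta)r^2/A$ and
$\tau_0=\eta r^2/A$. Take $v=L_0r$ and put $x=r/(ALL_0)\le\eta$. Then
$\theta=(1-\eta)x/(1+x)$ lies in $[(1-2\eta)x,1/4]$. Since $R\le rw/\eta$, we have
$\Delta\le w/(\eta L_0)+x/\sqrt n$. The right-hand side of \eqref{eq:shift} is therefore
at least $(1-3\eta)x-96w/(\eta L_0)=\vartheta$. Finally, $2u+\lambda\rho\le4r^2/A$.
\end{proof}

By Proposition~\ref{prop:J}, the following choices give confidence $1-3e^{-t}$.
\begin{center}
\begin{tabular}{lll}
design&$\Phi(x)$&$\vartheta$\\\hline
two moments ($L_0=1$)&$x^2$&$\sqrt{2(t+k\log2)/n}$\\
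$q>2$ moments&$|x|^q$&$\sqrt{2t/n}+\omega^{1-1/q}$\\
subgaussian&$2^{x^2}-1$&$\sqrt{2t/n}+\omega\sqrt{\log_2(1+1/\omega)}$
\end{tabular}
\end{center}
The effective dimension $D=nw^2$ is bounded in \cite[Section~6]{CLL}. For instance,
$D\lesssim s\log(ep/s)$ for the LASSO under their moment condition. For a subgaussian
design, which they assume for the group LASSO and total variation, their squared error is
of order $(D+t)/n+\omega$. Ours is of order $(D+t)/n+\omega^2\log(e/\omega)$. The number
of outliers that leaves the rate unchanged thus grows from order $D$ to order
$\sqrt{nD/\log(en/D)}$.

\section{Conclusion}

Under a local Bernstein condition, confidence and contamination are governed by a
one-dimensional quantity: the cost of drawing a sample that the outliers can make
symmetric. The class enters only through the shift \eqref{eq:shift}.

Our optimality statements concern the worst case allowed by the assumptions. A particular
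loss, or a Bernstein condition at all radii, may allow better constants. We do not claim
that the complexity term is optimal, and we have not determined the exact exponent for an
unknown $L_2$-norm. As in \cite{CLL}, the tuning uses the parameters of the assumptions,
and we prove nothing about computation.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

For $f\in F_1$ and $y\in\R$, let $W_{f,y}=(\cL^\lambda_f+y)/(\sigma+|y|)$. We show that the
conclusion holds on the event
\[
\Omega=\big\{W_{f,y}\succ0\text{ for all }y\in\{0,u,-u\}\text{ and }f\in F_1
\text{ such that }PW_{f,y}\ge\theta\big\},
\]
and then bound the probability of $\Omega$.

\subsection{Deterministic argument}

Since $\psi$ is nondecreasing, $W\succ0$ and $W'\ge W$ imply $W'\succ0$. Since $\psi$ is
odd, $W\succ0$ and $-W\succ0$ cannot both hold. The convexity inequalities below are
pointwise, so they also hold at the outliers. We work on $\Omega$.

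\paragraph{First estimator.}
We check that $f^*$ meets the requirements. If $\alpha=\nu(g-f^*)\ge1$, set
$g_0=f^*+(g-f^*)/\alpha$. By convexity, $\cL^\lambda_g/(\sigma\alpha)\ge W_{g_0,0}$, and
$W_{g_0,0}\succ0$ because $PW_{g_0,0}\ge\tau/\sigma=\theta$. If $\alpha<1$, then
$PW_{g,u}\ge(u-\tau_0)/(\sigma+u)=\theta$, so $W_{g,u}\succ0$.

Hence $\hat f$ meets the requirements too. If $\alpha=\nu(\hat f-f^*)\ge1$, then both
$\cL^\lambda_{\hat f}/(\sigma\alpha)$ and its negative are $\succ0$, which is impossible.
So $\alpha<1$, and the requirement for $g=f^*$ reads $-W_{\hat f,-u}\succ0$. On $\Omega$
this forces $PW_{\hat f,-u}<\theta$, that is,
$P\cL^\lambda_{\hat f}<u+\theta(\sigma+u)=2u-\tau_0$. Thus
$P\cL_{\hat f}\le2u+\lambda\rho$.

\paragraph{Second estimator.}
Now $u-\tau_0=\tau-u=\theta(\sigma+u)$. Hence, for $f\in F_1$,
\begin{equation}\label{eq:two}
W_{f,u}\succ0,\qquad\text{and}\qquad W_{f,-u}\succ0\ \text{ if }P\cL^\lambda_f\ge\tau.
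\end{equation}
If $f^*$ is above some $g$, the first relation gives $g\notin F_1$. The segment $[f^*,g]$
then contains a point $g_0$ with $\nu(g_0-f^*)=1$, and $g_0$ is above $f^*$ by the second
relation. So $f^*$ is not discarded.

Let $f\in F$ satisfy $\nu(f-f^*)\ge1$ or $P\cL^\lambda_f\ge\tau$. In either case
$f=f^*+\alpha h$ with $\alpha\ge1$, $f^*+h\in F_1$ and $P\cL^\lambda_{f^*+h}\ge\tau$. A
convex function has nondecreasing increments, so
\[
\ell^\lambda_f-\ell^\lambda_{f-th}\ge\cL^\lambda_{f^*+th},\qquad0\le t\le1.
\]
With $t=1$, the second relation in \eqref{eq:two} shows that $f$ is above $f-h\in F$. The
first relation gives $(\ell^\lambda_f-\ell^\lambda_{f-th}+u)/(\sigma+u)\succ0$ for every
$t\in[0,1]$, so no $f-th$ is above $f$. Thus $f$ is discarded. It follows that
$\hat f\in F_1$ and $P\cL^\lambda_{\hat f}<\tau$, whence
$P\cL_{\hat f}\le\tau+\lambda\rho$.

\subsection{Control of the stochastic event}

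We use the symmetrization and contraction inequalities \cite{LT}. We also use the
following result of Maurer \cite{Mau}. If real functions $M_i$ and $m_{ij}$ on a countable
set satisfy $|M_i(s)-M_i(s')|^2\le\sum_j|m_{ij}(s)-m_{ij}(s')|^2$ for all $i,s,s'$, then
\begin{equation}\label{eq:maurer}
\E\sup_s\sum_i\epsilon_iM_i(s)\le\sqrt2\,\E\sup_s\sum_{i,j}\epsilon_{ij}m_{ij}(s).
\end{equation}

\begin{Lemma}\label{lem:laplace}
Let $Z_1,\dots,Z_n$ be independent with laws $P_1,\dots,P_n$, and let $G$ be a countable
class of functions with values in $[-B,B]$. Suppose that
$\E\sup_{\phi\in G}\sum_{l\le m}\epsilon_l\phi(Z'_l)\le\mathfrak R$ whenever $m\le n$ and
the $Z'_l$ are independent with laws among the $P_i$. Then
\[
\log\E\exp\Big(\sup_{\phi\in G}\sum_{i=1}^n\phi(Z_i)\Big)
\le\sup_{\phi\in G}\sum_{i=1}^n\log P_ie^\phi+2\sqrt2\,(e^{2B}+1)\,\mathfrak R.
\]
\end{Lemma}

\begin{proof}
For each $i$, let $T_{i1}<T_{i2}<\cdots$ be the arrival times of a Poisson process of rate
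one, and let $Z_{i1},Z_{i2},\dots$ have law $P_i$. All these processes and variables are
independent. Put $\Gamma_{ij}=\log(T_{i1}/T_{ij})$. For bounded $\phi$, the marking
theorem gives $\mathbb P(\min_jT_{ij}e^{-\phi(Z_{ij})}>x)=\exp(-xP_ie^\phi)$. This minimum
thus has the law of $T_{i1}/P_ie^\phi$, and
\begin{equation}\label{eq:gumbel}
\E M_i(\phi)=\log P_ie^\phi,\qquad\text{where }
M_i(\phi)=\max_j\big(\phi(Z_{ij})+\Gamma_{ij}\big).
\end{equation}
For every bounded measurable $U$, we claim that
\begin{equation}\label{eq:HJ}
\log\E e^{U(Z_1,\dots,Z_n)}\le\E\max_{j_1,\dots,j_n}
\Big(U(Z_{1j_1},\dots,Z_{nj_n})+\sum_i\Gamma_{ij_i}\Big).
\end{equation}
As in \cite{HJ}, this follows by induction on $n$. Apply \eqref{eq:gumbel} with $i=1$ to
$\phi(z)=\log\E e^{U(z,Z_2,\dots,Z_n)}$. Bound $\phi(z)$ by the induction hypothesis, and
move the maximum over $j_1$ inside the expectation.

Take $U=\sup_\phi\sum_i\phi(z_i)$. The right-hand side of \eqref{eq:HJ} becomes
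$\E\sup_\phi\sum_iM_i(\phi)$. The processes $M_i$ are independent, so by \eqref{eq:gumbel}
and symmetrization this is at most
\[
\sup_\phi\sum_i\log P_ie^\phi+2\,\E\sup_\phi\sum_i\epsilon_iM_i(\phi).
\]
Only the indices $j\le N_i=\#\{j:T_{ij}\le e^{2B}T_{i1}\}$ can attain the maximum in
$M_i(\phi)$, and $\E N_i=e^{2B}$. A maximum is $1$-Lipschitz for the Euclidean norm.
Applying \eqref{eq:maurer} conditionally gives
\[
\E\sup_\phi\sum_i\epsilon_iM_i(\phi)
\le\sqrt2\,\E\sup_\phi\sum_i\sum_{j\le N_i}\epsilon_{ij}\phi(Z_{ij}).
\]
Condition on the arrival times, which are independent of the $Z_{ij}$. Split the double
sum into at most $1+\sum_iN_i/n$ groups of at most $n$ terms. Each group contributes at
most $\mathfrak R$, so the last expectation is at most $(1+e^{2B})\mathfrak R$.
\end{proof}

We next choose $b$ and $B$. Suppose that $g(x)=a-bx+c\Phi(x)$ is positive and that
$g(x)g(-x)\ge1$ for all $x$. Since $\Phi$ is even,
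\begin{equation}\label{eq:arsinh}
a+c\Phi(x)\ge\sqrt{1+b^2x^2},\qquad\text{so}\qquad
g(x)\ge\sqrt{1+b^2x^2}-bx=e^{-\arsinh(bx)}.
\end{equation}
If also $g\ge e^{-B}$, then $g\ge e^{-\psi}$. This is why the same shape of $\psi$ works
for every $\Phi$.

\begin{Lemma}\label{lem:dual}
For $0<\vartheta<1$ and $0\le\omega<1$, there are $a,b,c,B\ge0$ such that
\[
e^{-\psi(x)}\le a-bx+c\Phi(x)\ \text{ for all }x,\qquad
a-b\vartheta+c\le e^{-J(\vartheta,\omega)-\omega B},\qquad
e^B\le\frac{2+\sqrt5}{1-\vartheta}.
\]
\end{Lemma}

\begin{proof}
Write $J=J(\vartheta,\omega)$. Let $V(z_1,z_2,z_3,z_4)$ be the infimum of
$\KL(\Pi\|Q)=\sum_x\Pi(x)\log(\Pi(x)/Q(x))$ over finitely supported probabilities $\Pi$
and finitely supported nonnegative measures $Q$ such that
\[
Q(\R)\le z_1,\qquad\int x\,dQ\ge z_2,\qquad\int\Phi\,dQ\le z_3,\qquad\as(\Pi)\le z_4.
\]
The function $V$ is convex, monotone in each variable and at least $-\log z_1$. Missing
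mass of $Q$ can be put at $0$, so $V(1,\vartheta,1,\omega)=J$. Measures on $\{-1,1\}$ show
that $V$ is finite for $(z_1,z_2,z_3)$ near $(1,\vartheta,1)$ and $z_4\ge0$.

Let $\omega>0$. Then $V$ has a subgradient $(-a,b,-c,-B)$ at $(1,\vartheta,1,\omega)$,
with $a,b,c,B\ge0$. Put $g(x)=a-bx+c\Phi(x)$ and $\zeta=a-b\vartheta+c$. For all $\Pi$ and
$Q$, the subgradient inequality gives
\[
\KL(\Pi\|Q)+\int g\,dQ+B\as(\Pi)\ge\Xi:=J+\omega B+\zeta.
\]
Take $\Pi=(\delta_x+\delta_{-x})/2$, then $\Pi=\delta_x$, and minimize over $Q$ with the
same support. We obtain $g>0$ and
\[
\tfrac12\log\big(g(x)g(-x)\big)+1\ge\Xi,\qquad\log g(x)+1+B\ge\Xi.
\]
Multiply $(a,b,c)$ by $e^{1-\Xi}$. Since $\zeta e^{1-\zeta}\le1$, the new coefficients
satisfy
\begin{equation}\label{eq:cert}
g(x)g(-x)\ge1,\qquad a-b\vartheta+c\le e^{-J-\omega B},\qquad g\ge e^{-B}.
\end{equation}
If $\omega=0$, use a subgradient in the first three variables and symmetric $\Pi$ only.
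This gives $g>0$ and \eqref{eq:cert} with $B=\infty$ and $\omega B=0$.

It remains to bound $B$. By \eqref{eq:arsinh} at $x=0$ and $x=1$, we have $a\ge1$ and
$b\le a+c$. As $a-b\vartheta+c\le1$, it follows that $a\le1/(1-\vartheta)$. If $bx\le2a$,
then \eqref{eq:arsinh} gives
\[
g(x)\ge\sqrt{1+4a^2}-2a\ge\frac1{(2+\sqrt5)a}.
\]
If $bx>2a$, write $x=yx_1$ with $x_1=2a/b$ and $y>1$. By \eqref{eq:arsinh},
$c\Phi(x_1)\ge a$. Since $\Phi(x)\ge y^2\Phi(x_1)$, we get
$g(x)-g(x_1)\ge a(y^2-1)-2a(y-1)\ge0$. Thus $g\ge(1-\vartheta)/(2+\sqrt5)$ everywhere.
Replacing $B$ by its minimum with $\log((2+\sqrt5)/(1-\vartheta))$ preserves
\eqref{eq:cert}, and then $g\ge e^{-\psi}$.
\end{proof}

\begin{Proposition}
With $b$ and $B$ from Lemma~\ref{lem:dual},
$\mathbb P(\Omega)\ge1-3e^{-nJ(\vartheta,\omega)}$.
\end{Proposition}

\begin{proof}
Fix $y$, and let $\mathcal W$ be the set of $W_{f,y}$ with $f\in F_1$ and
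$PW_{f,y}\ge\theta$. We may assume that it is not empty. We have
\[
|W_{f,y}|\le\frac{Lv}{\sigma+|y|}\cdot\frac{|f-f^*|}v
+\frac{\lambda\rho+|y|}{\sigma+|y|}\cdot1,
\]
and the right-hand side is a convex combination. Hence $P_i\Phi(W)\le1$ for
$W\in\mathcal W$ and $i\in\cI$. Also $P_iW\ge\theta$ by Assumption~\ref{as:data}. With
$\zeta=a-b\vartheta+c\in(0,1]$, Lemma~\ref{lem:dual} gives
\[
P_ie^{-\psi(W)}\le\zeta-b(\theta-\vartheta)\le\zeta e^{-b(\theta-\vartheta)}.
\]
We apply Lemma~\ref{lem:laplace} to $G=\{-\psi\circ W:W\in\mathcal W\}$. The function
$\psi$ is $b$-Lipschitz, the loss is $L$-Lipschitz, and
$\lambda\big|\|f\|-\|f^*\|\big|\le\lambda\rho$ on $F_1$. Two contractions show that we may
take $\mathfrak R=b(LnR+\lambda\rho\sqrt n)/\sigma=bn\Delta$. Moreover,
$2\sqrt2(e^{2B}+1)\le54/(1-\theta)^2$. By \eqref{eq:shift},
\[
\log\E\exp\Big(-\inf_{W\in\mathcal W}\sum_{i\in\cI}\psi(W(Z_i))\Big)
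\le n\log\zeta-nb(\theta-\vartheta)+\frac{54\,nb\Delta}{(1-\theta)^2}
\le-nJ(\vartheta,\omega)-kB.
\]
By Markov's inequality, the infimum exceeds $kB$ with probability at least
$1-e^{-nJ(\vartheta,\omega)}$. The outliers contribute at least $-kB$ to each sum, so
$W\succ0$ for all $W\in\mathcal W$ on this event. A union bound over the three values of
$y$ finishes the proof, and that of Theorem~\ref{thm:main}.
\end{proof}

\section{Proof of Proposition~\ref{prop:J}}

Let $(Q,\Pi)$ be feasible in Definition~\ref{def:J}. Since $\psi$ is odd and bounded by
$B$, we have $\int\psi\,d\Pi\le B\as(\Pi)$. The variational inequality for relative
entropy then gives, for all $b$ and $B$,
\begin{equation}\label{eq:weak}
\KL(\Pi\|Q)\ge-\omega B-\log\int e^{-\psi}dQ.
\end{equation}

\paragraph{Part (a).}
Consider $g(x)=\alpha+\gamma(1-\theta x)^2$ with $0<\alpha\le1$ and $\gamma\ge0$. It
satisfies $g(x)g(-x)\ge1$ in two cases. If $4\alpha\gamma=1$, this follows from the
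Cauchy--Schwarz inequality. If $\gamma=1-\alpha\le1/2$, the product equals
$1+2\gamma(1-2\gamma)\theta^2x^2+\gamma^2\theta^4x^4$. Apply \eqref{eq:arsinh} and
\eqref{eq:weak} with $b=2\gamma\theta$ and $e^{-B}=\alpha$. In both cases,
\begin{equation}\label{eq:alpha}
J(\theta,\omega)\ge\omega\log\alpha-\log\big(\alpha+\gamma(1-\theta^2)\big).
\end{equation}
The two stated expressions are the values of the right-hand side at, respectively,
\[
\alpha=\frac12\sqrt{\frac{(1-\theta^2)(1+\omega)}{1-\omega}},\quad\gamma=\frac1{4\alpha},
\qquad\text{and}\qquad
\alpha=\frac{\omega(1-\theta^2)}{(1-\omega)\theta^2},\quad\gamma=1-\alpha.
\]
In the corresponding ranges of $\theta$, the first $\alpha$ is at most $1/2$ and the
second lies in $[1/2,1)$, so both choices are allowed.

For the converse, put $\pi=\min(\theta^2,2\omega/(1+\omega))$ and
$z=\sqrt{(\theta^2-\pi)/(1-\pi)}$. Let
\begin{equation}\label{eq:lfd}
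Q=\pi\delta_{1/\theta}+(1-\pi)\Big(\frac{1+z}2\delta_{z/\theta}
+\frac{1-z}2\delta_{-z/\theta}\Big),\qquad
\Pi=\omega\delta_{1/\theta}+\frac{1-\omega}2\big(\delta_{z/\theta}+\delta_{-z/\theta}\big).
\end{equation}
Then $Q$ has mean $\theta$ and second moment $1$, and $\as(\Pi)=\omega$. Finally,
\[
\KL(\Pi\|Q)=\omega\log\frac\omega\pi
+(1-\omega)\log\frac{1-\omega}{\sqrt{(1-\pi)(1-\theta^2)}},
\]
where the first term is zero if $\omega=0$. This is the stated value in both ranges.

\paragraph{Part (b).}
Every feasible $Q$ has second moment at most $1$, so \eqref{eq:alpha} holds for all
$\Phi$. The choice $\alpha=\gamma=1/2$ gives the first lower bound and settles the case
$\omega=0$.

Let $\omega>0$ and $x_\omega=\Phi^{-1}(1/\omega)$. If $\theta\le\omega x_\omega$, then
$Q=\Pi=\omega\delta_{x_\omega}+(1-\omega)\delta_0$ is feasible, so $J=0$. Next, let $d>0$
be a subgradient of $\Phi$ at $x_\omega$, and put $m=x_\omega-1/(\omega d)\ge0$. The
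tangent inequality and the definition of $m$ give
\begin{equation}\label{eq:tangent}
(|x|-m)_+\le\Phi(x)/d,\qquad\omega m+1/d=\theta_c(\omega).
\end{equation}
If $\theta>\theta_c(\omega)$, take $b=\theta-\theta_c(\omega)$ and $B=\arsinh(bm)\le bm$.
Then $e^{-\psi(x)}\le1-bx+b^2x^2/2+b(x-m)_+$. By \eqref{eq:weak} and \eqref{eq:tangent},
\[
J(\theta,\omega)\ge-\omega bm+b\theta-b^2/2-b/d=b^2/2.
\]

\section{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:trim}}
\label{sec:prooflower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $Q$ be a finitely supported probability with $\int x\,dQ\ge\theta$ and
$\int\Phi\,dQ\le1$, and let $W\sim Q$. Let $P^\pm$ be the law of $(X,Y)=(|W|,\pm2MW)$. The
two laws have the same design. Under $P^+$, the risk of $t$ is
$\E W_+\,|t-2M|+\E W_-\,|t+2M|$. It exceeds its value at $2M$ by at least $\theta|t-2M|$.
So $P^+$ satisfies the assumptions with oracle $2M$, and likewise $P^-$ with oracle $-2M$.

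Draw $W_1,\dots,W_n$ from $Q$, with empirical law $Q_n$. Encode a value $x$ as the
observation $(|x|,2Mx)$. The inlier values are the $W_i$ under $P^+$ and the $-W_i$ under
$P^-$. If $\as(Q_n)\le k/n$, the adversary adds the fewest values that make the multiset
symmetric, and puts its remaining values at $0$. Otherwise it puts all its values at $0$.
In the first case, the completed multiset is the same under both laws.

Now order the $N$ observations by an independent uniform permutation. The laws of the two
datasets then share a mass of at least $\mathbb P(\as(Q_n)\le k/n)$. No function lies
within $Mr$ of both oracles. Given the permutation, $\cO$ is a fixed set and the inliers
are i.i.d. Averaging over the sign and the permutation, we obtain
\begin{equation}\label{eq:twopoint}
p_{n,k}\ge\tfrac12\,\mathbb P\big(\as(Q_n)\le k/n\big).
\end{equation}
We also use the method of types \cite[Theorem~11.1.4]{CT}. If $Q$ has $j$ atoms and the
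masses of a probability $\Pi_n$ are multiples of $1/n$, then
\begin{equation}\label{eq:types}
\mathbb P(Q_n=\Pi_n)\ge(n+1)^{-j}e^{-n\KL(\Pi_n\|Q)}.
\end{equation}

For (iii), apply \eqref{eq:twopoint} and \eqref{eq:types} to the pair \eqref{eq:lfd} with
$\omega=k/n$. The masses of $\Pi$ are multiples of $1/n$ because $n-k$ is even.

For (ii), take $Q=\pi\delta_{x_\omega}+(1-\pi)\delta_0$ with $\pi=\theta/x_\omega<\omega$.
The law of large numbers gives $\as(Q_n)\to\pi$, and \eqref{eq:twopoint} concludes.

For (i), take a feasible pair $(Q,\Pi)$ with finite divergence. Write $\Pi=S+H$, where
$S(x)=\min(\Pi(x),\Pi(-x))$ is symmetric and $H$ has mass at most $\omega<1$. Round the
masses of $H$ down to multiples of $2/n$. For even $n$, the remaining mass is a multiple
of $2/n$. It can be spread symmetrically over the support of $S$, in multiples of $1/n$,
so that the resulting probabilities $\Pi_n$ converge to $\Pi$. They satisfy
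$\as(\Pi_n)\le\lfloor\omega n\rfloor/n$. By \eqref{eq:twopoint} and \eqref{eq:types}, and
after taking the infimum over $(Q,\Pi)$,
\[
\limsup_{n\text{ even}}-n^{-1}\log p_{n,\lfloor\omega n\rfloor}\le J(\theta,\omega).
\]
Conversely, $\sigma=1$ and $\Delta\le n^{-1/2}$ in this model. Theorem~\ref{thm:main}
applies to the first estimator with $\vartheta=\theta-54(1-\theta)^{-2}n^{-1/2}$ for large
$n$. The function $J$ is nonincreasing in $\omega$. It is convex and finite in
$\theta\in(0,1)$, hence continuous. This gives the matching lower limit.

\subsection{Proof of Proposition~\ref{prop:trim}}

Let $\omega>0$, and take $m$ and $d$ from \eqref{eq:tangent}. The $(k+j)$-th smallest of
all the values $\cL_f(Z_i)$ is at least the $j$-th smallest inlier value. Hence
\[
(n-k)\,T(\cL_f)\ge\sum_{i\in\cI}\min\big(\cL_f(Z_i),Lvm\big)-kLvm.
\]
For $f\in F_1$, each summand has mean at least $P\cL_f-Lv/d$. By symmetrization,
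contraction and Markov's inequality, with probability at least $1-\delta$ the sum is at
least its mean minus $2nLR/\delta$ for all $f\in F_1$. On this event,
\[
(1-\omega)\,T(\cL_f)\ge P\cL_f-\xi\qquad\text{for all }f\in F_1.
\]
For $\omega=0$ the same argument applies without truncation.

The map $T$ is monotone, odd and positively homogeneous. By convexity,
$(1-\omega)T(\cL_f)\ge\alpha(\tau-\xi)>0$ whenever $\alpha=\|f-f^*\|_{L_2}/r\ge1$. The
criterion is therefore at most $\xi/(1-\omega)$ at $f^*$, and at least
$\alpha(\tau-\xi)/(1-\omega)$ at such an $f$. A minimizer thus has
$\alpha\le\max(1,\xi/(\tau-\xi))\le\tau/(\tau-\xi)$.

\end{document}
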